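# Noisy Queries Beyond Spanning Trees: A Trichotomy for One-Sided Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of a damaged network needs some working structure, such as a route, a Steiner tree, a matching or a flow, and can locate it only through unreliable tests of the $m$ links. Repeating every test $O(\log m)$ times always suffices. Fotakis, Gergatsouli, Pipis, Stouras and Tzamos showed that when the only errors are false negatives, the logarithm can be avoided for spanning trees of planar and bounded-treewidth networks.

We determine the worst-case cost of this noise over all structures definable in monadic second-order logic, on every minor-closed family of networks. The formula, the family and the error probability are fixed. On bounded pathwidth, every such structure can be found with $O(m)$ queries. On bounded treewidth, it can be found with $O(m\log m/\log^{(k)}m)$ queries for some constant $k$, where $\log^{(k)}$ is the $k$-fold logarithm. No better form of bound is possible: for every $k\ge2$, a flow problem on trees needs $\Omega(m\log m/\log^{(k)}m)$ queries. On all remaining minor-closed families, the worst case is $\Theta(m\log m)$. The same trichotomy holds for deciding whether the structure exists, under either false negatives or false positives. It fails under two-sided errors.

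## 1 Introduction

After a storm or a power failure, a utility may need a route to a hospital, a tree joining its substations, or an assignment of generators to customers that respects line capacities. Each of these must be built from surviving links, and inspections are slow and sometimes wrong. A solution may use a constant fraction of the links, so after a constant number of inspections per link, many of the links it needs will still be misjudged. When can the operator find a solution without paying a logarithmic factor for the noise?

Fotakis et al. [FGP+23] introduced this model for spanning trees. A *moldgraph* with $m$ edges is known, an adversary chooses which edges are *realized*, and an oracle gives independent noisy answers about single edges. They found that under false negatives, $O(m)$ queries suffice on planar graphs and on graphs of bounded treewidth. Their algorithm uses two features of spanning trees: every cut contains a realized edge, and a realized edge of a cut can always be contracted. Neither holds for directed paths, matchings or flows. In those problems a local search may have nothing to find, and what it finds may be useless.

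**This paper classifies the minor-closed families of moldgraphs by the cost of one-sided noise for problems definable in monadic second-order logic (MSO).** These are the problems of Courcelle's theorem. They include directed and undirected $s$–$t$ paths, Steiner trees, arborescences, perfect matchings, Hamiltonian cycles and 2-connected spanning subgraphs.

### 1.1 Our Contribution

Our main result (Theorem 5.1) is the following trichotomy for finding a solution, or deciding whether one exists, under false negatives.

| Minor-closed family | Every MSO problem | Some MSO problem |
|---|---|---|
| Bounded pathwidth | $O(m)$ | |
| Bounded treewidth, unbounded pathwidth | $O\big(\frac{m\log m}{\log^{(k)}m}\big)$ for some $k$ | $\Omega\big(\frac{m\log m}{\log^{(k)}m}\big)$ for any given $k\ge2$ |
| Unbounded treewidth | $O(m\log m)$ | $\Omega(m\log m)$ |

Thus the noise costs only a constant factor for all MSO problems exactly when pathwidth is bounded. Plain repetition can be beaten for all of them exactly when treewidth is bounded. Both Courcelle's theorem and [FGP+23] might suggest that treewidth is the boundary for linear complexity, but linearity already fails on trees. The hard problems are flow problems with constant capacities on directed, labelled moldgraphs.

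The linear bound comes from a statement of independent interest (Lemma 5.4). In a layered digraph of constant width, linearly many queries certify any fixed reachable pair with probability $1/2$, although the algorithm is not told the pair.

Under false positives, the same trichotomy holds for the decision problem (Theorem 6.1). Under two-sided errors, even deciding connectivity needs $\Omega(m\log m)$ queries on planar graphs of bounded pathwidth (Proposition 4.1).

We count only queries. Hidden constants depend on the formula, the family and the error probability, and they can be very large. The lower bounds concern the hardest MSO problems. Particular problems, such as spanning trees, can be easier.

### 1.2 Related Work

Feige, Raghavan, Peleg and Upfal [FRPU94] showed that with noisy queries, OR on $n$ bits costs $\Theta(n)$ while parity costs $\Theta(n\log n)$. Kenyon and King [KK94] evaluate $k$-DNFs with $O(n\log k)$ queries. This is linear for solutions of constant size, but saves nothing for solutions of polynomial size. Ben-David, Göös, Kothari and Watson [BGKW20] study one-sided noise in connection with composition theorems. The closest work to ours is [FGP+23], which treats spanning trees only.

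Gu, Li and Xu proved that connectivity on the complete moldgraph needs $\Omega(m\log m)$ two-sided noisy queries [GLX25]. They later gave a general two-sided lower bound in terms of degrees in the sensitivity graph [GLX26]. Our Lemma 5.9 is a one-sided, distributional variant of that bound. The new part of our lower bound is the construction to which the lemma is applied.

Aaronson, Grier and Schaeffer [AGS19] proved a trichotomy for the quantum query complexity of regular languages, and Ambainis et al. [ABI+20] proved related lower bounds by composing counting gadgets. Newman [New02] gave property testers for bounded-width branching programs. The translation of MSO on bounded pathwidth into such programs is standard [Cou90, ABS16]. Correcting errors by a biased random walk, as in Algorithm 1, is an idea from [FRPU94].

## 2 Preliminaries

A moldgraph $G=(V,E)$ has $m$ edges. It may have parallel edges, edge directions, and labels from a fixed finite set. Minors and widths refer to the underlying simple undirected graph. A *problem* specifies which subsets of $E$ are *solutions*. An adversary fixes an arbitrary set $H\subseteq E$ of realized edges. A query names an edge and asks whether it is in $H$. Errors are independent and have constant probability $p\in(0,1/2)$.

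**2-sided error:** every answer is wrong with probability $p$.

**1-sided error, False Negative (FN):** an edge outside $H$ always answers "No", and an edge of $H$ answers "No" with probability $p$. An edge that has answered "Yes" is *confirmed*.

**1-sided error, False Positive (FP):** an edge of $H$ always answers "Yes", and an edge outside $H$ answers "Yes" with probability $p$.

In the *search* version, $H$ is promised to contain a solution and we must output one contained in $H$. In the *decision* version, we must say whether $H$ contains a solution. Algorithms must be correct with probability at least $2/3$, and their cost is the expected number of queries for the worst $H$. A lower bound means that for every large $m$ there is a hard moldgraph with at most $m$ edges. Logarithms are binary.

### 2.1 Graphs and logic notation

An *MSO problem* is given by a fixed formula $\varphi(X)$ with a free edge-set variable. The formula may quantify over vertices, edges and sets of either. The solutions are the sets $X$ that satisfy it.

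**Definition 1 (Classes).** Let $A\subseteq E$. Two sets $Y,Y'\subseteq A$ are *equivalent*, written $Y\sim_A Y'$, if for every $Z\subseteq E\setminus A$, the set $Y\cup Z$ is a solution exactly when $Y'\cup Z$ is. The *classes of $A$* are the equivalence classes of $\sim_A$.

The definition immediately gives a substitution rule. For $A'\subseteq A$ and $Y\subseteq A$,
$$Y'\sim_{A'}Y\cap A'\quad\Longrightarrow\quad (Y\setminus A')\cup Y'\sim_A Y. \tag{1}$$

The *boundary* of $A$ is the set of vertices incident to both $A$ and $E\setminus A$. Logic enters the upper bounds only through Courcelle's recognizability theorem, in the following form.

**Theorem 2.1 ([Cou90]).** For every MSO problem and every $\tau$ there is a $w$ such that, in every moldgraph, every edge set with at most $\tau$ boundary vertices has at most $w$ classes.

We also use two theorems of Robertson and Seymour. A minor-closed family has bounded pathwidth if and only if it excludes some forest [RS83]. It has bounded treewidth if and only if it excludes some planar graph [RS86].

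**Definition 2 ($\mathrm{Supply}_c$).** The moldgraph is directed, and some vertices are labelled as *sources* or as *consumers*. A set of edges is a solution if it supports a nonnegative integer flow with these properties:

- each consumer absorbs exactly one unit;
- each source supplies zero or one unit;
- all other vertices conserve flow;
- at most $c$ units leave any vertex.

For fixed $c$ this is an MSO problem. The formula guesses the sets of edges carrying $1,\dots,c$ units. At most $2c+1$ edges at any vertex carry flow, so the constraints are first-order.

## 3 Verifying a Solution

We start by relating search and decision in the FN regime. An *attempt with budget $Q$* is an algorithm that always makes at most $Q$ queries and, if $H$ contains a solution, confirms all edges of some solution with probability at least $1/2$.

**Lemma 3.1.**

(a) An attempt with budget $Q$ gives a search algorithm that never errs and has cost at most $2Q$. It also gives a decision algorithm with error $\delta$ and cost at most $Q\lceil\log(1/\delta)\rceil$.

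(b) A search algorithm of cost $Q$ gives an attempt with budget $12Q+24m$.

*Proof.* For (a), repeat the attempt, and accept only when a solution has been confirmed.

For (b), run the search algorithm for at most $12Q$ queries. Then query each output edge until it is confirmed, with a shared budget of $24m$ as in the verifier of [FGP+23]. A realized edge needs fewer than two queries in expectation. By Markov's inequality, the success probability is at least $2/3-1/12-1/12=1/2$. ∎

It therefore suffices to prove upper bounds for attempts and superlinear lower bounds for decision.

## 4 Two-sided error oracle

Before turning to the main result, we show that it needs one-sided errors.

**Proposition 4.1.** With 2-sided errors, deciding whether $(V,H)$ is connected needs $\Omega(m\log m)$ queries on planar moldgraphs of pathwidth at most $7$.

*Proof.* Take vertices $(i,r)$ for $0\le i\le n$ and $r\in\mathbb Z_4$. Join $(i-1,r)$ to $(i,r)$ and to $(i,r+1)$. For $i\in\{0,n\}$, add the *caps* $(i,0)(i,1)$ and $(i,2)(i,3)$. Placing the layers on concentric circles gives a planar drawing, and pairs of consecutive layers form a path decomposition.

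Given $x\in\{0,1\}^n$, realize the caps and the edges from $(i-1,r)$ to $(i,r+x_i)$. The latter form four disjoint paths. The caps at the two ends pair these paths in the same way exactly when $\sum x_i$ is even, so the realized graph is connected exactly when the sum is odd. Each edge query can be simulated with at most one noisy query to $x$, and parity needs $\Omega(n\log n)$ of these [FRPU94]. ∎

## 5 One-sided error oracle: False Negatives

**Theorem 5.1.** Let $\mathcal F$ be a minor-closed family. In the FN regime, the following hold for both search and decision on moldgraphs from $\mathcal F$.

1. If $\mathcal F$ has bounded pathwidth, every MSO problem can be solved with $O(m)$ queries.
2. If $\mathcal F$ has bounded treewidth and unbounded pathwidth, every MSO problem can be solved with $O(m\log m/\log^{(k)}m)$ queries, for some $k$ depending on the problem and on $\mathcal F$. For every $k\ge2$, the problem $\mathrm{Supply}_{k+1}$ needs $\Omega(m\log m/\log^{(k)}m)$ queries.
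3. If $\mathcal F$ has unbounded treewidth, every problem can be solved with $O(m\log m)$ queries, and $\mathrm{Supply}_3$ needs $\Omega(m\log m)$.

*Proof.* By Lemma 3.1, the three upper bounds follow from Lemmas 5.3, 5.5 and 5.2 respectively. The family contains all forests in case 2 and all planar graphs in case 3. The lower bounds therefore follow from Lemmas 5.12 and 5.10. ∎

### 5.1 Warm-up: naive algorithm

**Lemma 5.2.** Every problem has an attempt with budget $O(m\log m)$.

*Proof.* Query each edge $\lceil\log 2m\rceil$ times. By a union bound, all of $H$ is confirmed with probability at least $1/2$. ∎

### 5.2 An algorithm for bounded pathwidth

**Lemma 5.3.** On moldgraphs of bounded pathwidth, every MSO problem has an attempt with budget $O(m)$.

We reduce the lemma to reachability. A *layered network* of length $L$ and width $w$ has layers $V_0,\dots,V_L$, each with at most $w$ vertices. Every arc goes from some $V_{i-1}$ to $V_i$, and is either *free* or *guarded* by the moldgraph edge $e_i$. A path is *open* if all its guards are realized, and *confirmed* if all its guards are confirmed.

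**Lemma 5.4.** For every $w$ there are a constant $C_w$ and an algorithm $\mathrm{Reach}_w$ that makes at most $C_wL$ queries on a layered network of length $L$ and width $w$, with the following guarantee. For each pair $u,v$ joined by an open path, with probability at least $1/2$ the pair ends up joined by a confirmed path.

*Proof of Lemma 5.3.* Order the edges as $e_1,\dots,e_m$ by the first bag of a path decomposition that contains both endpoints. The boundary of each prefix $A_i=\{e_1,\dots,e_i\}$ lies in one bag. By Theorem 2.1, each prefix has at most $w=O(1)$ classes.

Let $V_i$ be the set of classes of $A_i$. Give each class $[Y]\in V_{i-1}$ a free arc to $[Y]\in V_i$ and a guarded arc to $[Y\cup\{e_i\}]\in V_i$. These arcs are well defined by (1). The solutions form a single class $v\in V_m$, and they are exactly the guard sets of paths from the unique vertex of $V_0$ to $v$. Apply Lemma 5.4. ∎

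*Proof of Lemma 5.4.* We use induction on $w$, with $C_0=0$. By adding isolated vertices, assume that every layer has exactly $w\ge1$ vertices.

The idea is that a confirmed path occupies one vertex in each layer it spans, so the rest of the network there has smaller width. We build three subroutines on this. Every call makes fresh queries and bases its choices only on its arguments and its own answers. Its guarantee therefore holds conditionally on the past.

**Sweep.** The input is an interval of layers $[a,a']$ and a vertex set $U$ meeting each of them. Run $\mathrm{Reach}_{w-1}$ five times on these layers with $U$ deleted, and query each of $e_{a+1},\dots,e_{a'}$ five times. The cost is at most $S(a'-a)$, where $S=5(C_{w-1}+1)$.

Fix an open path in these layers with no interior vertex in $U$. A union bound over its first arc, its last arc and the part between them shows that its ends become joined by a confirmed path with probability at least $1-3/32>0.9$.

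**Grow$(a,\ell)$.** Let $R$ be the set of vertices in layers $[a,a+\ell]$ that are reachable from $V_a$ by confirmed paths. Let $j$ be the last layer meeting $R$. While $j<\min(a+\ell,L)$, perform the following *phase*.

> For $d=1,2,4,\dots$, sweep the layers $[\max(a,j+1-d),\,j+1]$ with $U=R\cup V_{j+1}$, until there is a confirmed path from $R$ to $V_{j+1}$. Then update $R$ and $j$.

Stop early once $K\ell$ queries have been made, where $K=10Sw$. Return a confirmed path from $V_a$ to $V_j$.

*Claim.* If an open path joins $V_a$ to $V_{a'}$ and $a'\le a+\ell$, then Grow reaches layer $a'$ with probability at least $1/2$.

To prove the claim, ignore the query limit and consider a phase with $j<a'$. Let $d^*$ be the length of a shortest open path from $R$ to $V_{j+1}$. This path has no interior vertex in $U$, so each sweep with $d\ge d^*$ ends the phase with probability at least $0.9$. The first such $d$ is less than $2d^*$. The expected cost of the phase is thus at most
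$$2Sd^*\Big(2+\sum_{i\ge1}0.2^i\Big)\le5Sd^*.$$
By minimality of $d^*$, the phase adds at least $d^*$ vertices of layers $[a+1,a']$ to $R$. Hence the values $d^*$ of all these phases sum to at most $w\ell$. The expected cost of reaching layer $a'$ is at most $5Sw\ell$, and Markov's inequality proves the claim.

**Cover$(a,\ell)$.** Run Grow$(a,16\ell)$ to obtain a path $P^+$ starting in $V_a$. Run its mirror image to obtain a path $P^-$ ending in $V_a$. Sweep the layers spanned by the two paths, with $U$ equal to their vertex set. The cost is at most $32(K+S)\ell$.

Calling Cover at all positions and scales would cost $L\log L$. We choose the calls by a random walk instead.

> **Algorithm 1: $\mathrm{Reach}_w$**
>
> Repeat ten times: set $(a,\ell)\gets(0,1)$, and while $a<L$ do the following.
> 1. Run Cover$(a,\ell)$.
> 2. Run Grow$(a,\ell)$.
>    - If it reaches layer $a+\ell$, set $(a,\ell)\gets(a+\ell,2\ell)$.
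>    - Otherwise, if $\ell>1$, set $\ell\gets\ell/2$.
>    - Otherwise, set $a\gets a+1$.

*Cost.* Each iteration increases $3a-2\ell$ by at least the current $\ell$, and $a\le L$ throughout. So the values of $\ell$ in one repetition sum to at most $3L$. We may take $C_w=30(33K+32S)$.

*Correctness.* Fix an open path $P$ from $u\in V_\alpha$ to $v\in V_\beta$, and let $\Delta=\beta-\alpha\ge1$. Call a state $(a,\ell)$ *useful* if one of the following holds:

- $\alpha\le a<\beta$ and $\ell\ge\Delta/16$;
- $a<\alpha$, $a+\ell\ge\beta$, and an open path joins $V_a$ to $V_\beta$.

We first show that a repetition visits a useful state with probability at least $1/2$. Consider its first state with $a\ge\alpha$, at which $a-\alpha\le\ell/2$. If $a\ge\beta$, the previous state was useful. If $a<\beta$ and $\ell\ge\Delta/16$, this state is useful.

Otherwise, follow the walk until $\ell\ge\Delta/16$ or $a-\alpha\ge\Delta/2$. Until then $[a,a+\ell]\subseteq[\alpha,\beta]$, so step 2 succeeds with probability at least $1/2$. The quantity $a-\alpha-2\ell$ starts negative, falls by $\ell$ on a success, and rises by $\ell$ on a failure. It is therefore a supermartingale. The stopping time is bounded, and at that time $\ell<\Delta/8$. Optional stopping gives $\mathbb E[a-\alpha]\le\Delta/4$. So with probability at least $1/2$ we stop with $a-\alpha<\Delta/2$, and then the state is useful.

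Now consider the call to Cover at the first useful state. By the claim, with probability at least $1/4$ the paths $P^-$ and $P^+$ together span all layers in $[\alpha,\beta]$. Suppose they do.

If $P$ meets $P^-$, replace its part between the first and last common vertices by the corresponding part of $P^-$. The preceding vertices of $P$ lie before layer $a$, so they avoid $P^+$. Make the same replacement with $P^+$ on the remaining suffix of $P$, or on all of $P$ if it misses $P^-$. At most three subpaths of $P$ are left, and none has an interior vertex in $U$. The sweep joins the ends of all of them with probability at least $0.7$.

One repetition thus succeeds with probability at least $0.7/8$, and ten repetitions succeed with probability more than $1/2$. ∎

### 5.3 An algorithm for bounded treewidth

**Lemma 5.5.** On moldgraphs of bounded treewidth, every MSO problem has an attempt with budget $O(m\log m/\log^{(k)}m)$ for some constant $k$.

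The algorithm works bottom-up in the following standard hierarchy.

**Lemma 5.6.** Let $G$ have treewidth at most $\tau$, let $b\ge2$, and let $h=\lceil\log_b m\rceil$. There are partitions $\mathcal P_0,\dots,\mathcal P_h=\{E\}$ of $E$, each refining the next, such that:

- every part of $\mathcal P_j$ has at most $b^j$ edges and at most $3(\tau+1)$ boundary vertices;
- for $j<h$, we have $|\mathcal P_j|\le9m/b^j$, and every part of $\mathcal P_{j+1}$ contains at most $9b$ parts of $\mathcal P_j$.

The proof is in Appendix A. We call the parts of $\mathcal P_j$ the *pieces of level $j$*. The *children* of a piece are the pieces one level below that it contains. By Theorem 2.1, every piece has at most $w$ classes, where $w$ does not depend on $b$.

At any moment, let $\kappa(A)\in\{1,\dots,w\}$ be the number of classes of $A$ that have a member consisting of confirmed edges. We say that $A$ *improves* when $\kappa(A)$ increases. Improvements are inherited downwards:

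> $(\ast)$ If confirming $e$ improves $A$, it improves every piece $A'\subseteq A$ that contains $e$.

Indeed, suppose $A'$ does not improve, and take a confirmed member $Y$ of the new class of $A$. By (1), we can replace $Y\cap A'$ by an equivalent set that was confirmed before $e$. This shows that the class was not new.

The algorithm queries most edges only $O(\log\log b)$ times per level. It pays $\Theta(\log b)$ queries per edge of a piece only when those cheap queries improve one of its children. By $(\ast)$, each such event also uses up one of the few improvements available to smaller pieces. To turn this into a bound, we track improvements on $w$ different time scales.

Let $b$ be the largest power of two not exceeding $\log^{(2w+2)}m$. We may assume that $m$, and hence $b$, is large. Put
$$K_1=7\log b,\qquad K_2=\lceil\log(40\log b)\rceil,\qquad D_1=1,\qquad D_{i+1}=b^{D_i+2}.$$
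For a stage $j$, write $j_i=D_i\lfloor j/D_i\rfloor$. Since $D_i$ divides $D_{i+1}$, we have $j_{i+1}\le j_i$.

During stage $j$, an edge is *$i$-covered* if it lies in a piece $C$ with level in $[j_i,j]$ and $\kappa(C)\ge i$. Every edge is $1$-covered, and no edge is $(w+1)$-covered.

> **Algorithm 2: SolveTreewidthFN**
>
> Query every edge once. Then, for stages $j=0,\dots,h-1$:
> 1. Clear all flags. For each $i\in\{1,\dots,w\}$ and each $B\in\mathcal P_{j_i}$, if fewer than $b^{j_i-1}$ edges of $B$ are not $(i+1)$-covered, *flag* those edges.
> 2. Query each flagged edge $K_1$ times.
> 3. Query each unflagged edge $K_2$ times.
> 4. For each $A\in\mathcal P_{j+1}$ with a child that improved in step 3, *repair* $A$ by querying each of its edges $K_1$ times.

**Lemma 5.7.** Algorithm 2 always makes $O(m\log m/\log^{(2w+4)}m)$ queries.

*Proof.* By Lemma 5.6, a stage flags at most $9wm/b$ edges. Since $K_1\le b$, steps 2 and 3 cost at most $(9w+K_2)mh$ in total.

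Consider a repair of $A$ in stage $j$. It costs at most $K_1b^{j+1}\le b^{j+2}$. It was caused by an unflagged edge $e$ whose confirmation improved a child of $A$. Let $i$ be the largest index for which $e$ was $i$-covered at the start of the stage, and let $C$ be a piece witnessing this. Then $C$ lies in that child, so by $(\ast)$ we now have $\kappa(C)\ge i+1$.

Let $B\subseteq C$ be the piece of level $j_i$ containing $e$. All edges of $B$ are now $(i+1)$-covered. At the start of the stage, $e$ was not $(i+1)$-covered and yet was not flagged. So at least $b^{j_i-1}\ge b^{j-D_i}$ edges of $B$ were not $(i+1)$-covered at that time. Charge the repair equally to these edges, with index $i$. Each pays at most $b^{D_i+2}=D_{i+1}$.

An $(i+1)$-covered edge remains so until $j_{i+1}$ changes. An edge is therefore charged with index $i$ at most once in each block of $D_{i+1}$ stages, and pays at most $h+D_{i+1}$ for this index. All repairs together cost at most $wm(h+D_{w+1})$.

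Since $x^{x+2}\le2^{2^x}$ for $x\ge4$, our choice of $b$ gives $D_{w+1}\le\log\log m\le h$. The total cost is
$$O(mh\log\log b)=O\Big(m\log m\cdot\frac{\log\log b}{\log b}\Big)=O\Big(\frac{m\log m}{\log\log b}\Big),$$
and $\log\log b=\Theta(\log^{(2w+4)}m)$. ∎

**Lemma 5.8.** If $H$ contains a solution, Algorithm 2 confirms one with probability at least $1/2$.

*Proof.* Define the *deficit* $\lambda(A)$ to be the least number of additional edges of $H\cap A$ that must be confirmed so that every class of $A$ with a realized member has a confirmed member. By (1), the deficit of a piece is at most the sum of the deficits of its children. We show by induction that after $j$ stages,
$$\mathbb E\big[2^{\lambda(A)}\big]\le 3/2\qquad\text{for every }A\in\mathcal P_j. \tag{2}$$
For $j=h$ this gives $\Pr[\lambda(E)>0]\le1/2$, which proves the lemma. For $j=0$ the pieces are single edges, and the left side is at most $1+p$.

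Let $A\in\mathcal P_{j+1}$ have children $A_1,\dots,A_r$, where $r\le9b$. Let $\lambda_i$ be the deficit of $A_i$ at the start of stage $j$, and let $M_i$ be a set of $\lambda_i$ edges attaining it. Up to the end of step 3, the treatment of a child depends only on answers inside that child. The children are therefore independent until then. Put
$$\Lambda=4\log b,\qquad \delta_1=p^{K_1}\le b^{-7},\qquad\delta_2=p^{K_2}\le1/(10\Lambda).$$
We bound $\mathbb E[2^{\lambda(A)}-1]$ at the end of the stage by splitting into two events.

*If $A$ is repaired.* Draw the answers for the repair in advance. After a repair, $\lambda(A)$ is at most the number of edges of $\bigcup M_i$ that these answers miss. By convexity, $(1+\delta_1)^{\lambda_i}\le1+\delta_1(2^{\lambda_i}-1)$. By (2), this event contributes at most
$$\prod_i\mathbb E\big[(1+\delta_1)^{\lambda_i}\big]-1\le(1+\delta_1)^{9b}-1=O(1/b).$$

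*If $A$ is not repaired.* Set $Z_i=0$ if $A_i$ improves in step 3. Otherwise set $Z_i=2^{\lambda(A_i)}$, evaluated after step 3. Let $\mathcal B_i$ be the event that $A_i$ has positive deficit after step 2, and let $x_i=\Pr[\mathcal B_i]$. A positive deficit cannot vanish without an improvement, so $Z_i=1$ exactly when $\mathcal B_i$ fails. The contribution of the event that $A$ is not repaired is thus at most
$$\prod_i\mathbb E[Z_i]-\prod_i(1-x_i). \tag{3}$$
We split $\mathbb E[Z_i\mathbf 1_{\mathcal B_i}]$ into three cases.

- **$\lambda_i\le\Lambda$, and step 2 confirms all flagged edges of $M_i$.** Let $J$ count the edges of $M_i$ still unconfirmed after step 3. On $\mathcal B_i$ we have $Z_i\le2^J\mathbf 1_{J\ge1}$. Given the history before step 3, this has expectation at most $(1+\delta_2)^\Lambda-(1-\delta_2)^\Lambda\le e^{0.1}-0.9<1/4$. The case contributes at most $x_i/4$.
- **$\lambda_i\le\Lambda$, and step 2 misses a flagged edge of $M_i$.** This contributes at most $\Lambda\delta_12^\Lambda\le b^{-2}$.
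- **$\lambda_i>\Lambda$.** Steps 2 and 3 miss the edges of $M_i$ independently, each with probability at most $\delta_2$. As $1+\delta_2\le\sqrt2$, the case contributes at most $\mathbb E[2^{\lambda_i/2}\mathbf 1_{\lambda_i>\Lambda}]\le2^{-\Lambda/2}\,\mathbb E[2^{\lambda_i}]\le2b^{-2}$.

Hence $\mathbb E[Z_i]\le1-\frac34x_i+3b^{-2}$. The function $g(\theta)=\prod_i(1-\theta x_i)$ is convex and nonnegative on $[0,1]$, with $g(0)=1$. So $g(3/4)-g(1)\le1/4$, and (3) is at most
$$g(3/4)-g(1)+(1+3b^{-2})^{9b}-1\le 1/4+O(1/b).$$
For large $b$, the two contributions sum to at most $1/2$. This proves (2). ∎

Lemmas 5.7 and 5.8 together prove Lemma 5.5.

### 5.4 Lower Bounds

Our hard instances are those in which a randomly added edge is difficult to identify afterwards.

**Definition 3 (Ambiguity).** Let $Y$ be a random subset, of fixed size, of a finite set $N$. Choose $f$ uniformly from $N\setminus Y$, and let $X=Y\cup\{f\}$. Write $\pi(e\mid X)=\Pr[f=e\mid X]$. We call $Y$ *$(t,\gamma)$-ambiguous* if $\Pr[\pi(f\mid X)\le2^{-t}]\ge\gamma$.

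**Lemma 5.9.** Let $N\subseteq E$, and let $Y\subseteq N$ be $(t,\gamma)$-ambiguous, with $|Y|\le|N|/2$ and $t\ge\log(1/p)$. Suppose that $(E\setminus N)\cup Y$ never contains a solution, while $(E\setminus N)\cup X$ always does. Then decision needs $\Omega(|N|\,t)$ FN queries, where the constant depends only on $\gamma$ and $p$.

The proof is in Appendix A. The planar case is a direct application.

**Lemma 5.10.** Deciding $\mathrm{Supply}_3$ on planar moldgraphs needs $\Omega(m\log m)$ FN queries.

*Proof.* Take a grid with $r$ rows and $2r$ columns, with edges directed down and to the left. Attach a new consumer to the left end of each row, and $r$ new sources to the top of each column. The graph is planar and has $\Theta(r^2)$ edges. Let $N$ consist of the $2r^2$ source edges. Let $Y$ be a uniformly random set of $r-1$ of them in distinct columns.

With $Y$ there are too few sources. With $X$, send the $i$-th unit down its column to row $i$, and then left. At most two units use any column, so at most three leave any vertex. With probability at least $1/2$, the edge $f$ lies in a column not used by $Y$, and then $\pi(f\mid X)=1/r$ by symmetry. Apply Lemma 5.9. ∎

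For trees, we must create ambiguity while every edge carries bounded flow. Consider a rooted tree in which every internal node has at least two children and some internal nodes are consumers. The *load* of a leaf set $Y$ at a node is the number of members of $Y$ in its subtree, minus the number of consumers in its subtree.

A *$k$-gadget* is such a tree together with a random leaf set $Y$ whose load always lies in $[0,k]$ at every node and equals $0$ at the root. In particular, $|Y|$ is the number of consumers.

**Lemma 5.11.** For every $k\ge1$ there are $c_k,\gamma_k>0$ with the following property. For every large $n^*$, there is a $k$-gadget with $n\in[n^*/2,n^*]$ leaves in which $|Y|\le\sqrt n$ and $Y$ is $(c_k\log n/\log^{(k)}n,\ \gamma_k)$-ambiguous.

*Proof.* For $k=1$, take a star whose centre is a consumer, and let $Y$ be one uniformly random leaf. Then $\pi(f\mid X)=1/2$.

For the inductive step we stack copies of a small gadget. Their ambiguities add up, while the maximum load rises by only one.

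*Construction.* Apply the induction hypothesis with $\lceil\log^2n^*\rceil$ in place of $n^*$. This gives a $(t_0,\gamma_k)$-ambiguous $k$-gadget with $n_0$ leaves and $s_0\le\sqrt{n_0}$ consumers, where $t_0=c_k\log n_0/\log^{(k)}n_0$. Write $Y_0,f_0,X_0,\pi_0$ for the objects of Definition 3 in this gadget. Put
$$d=\Big\lfloor\frac{\log n^*}{3\log n_0}\Big\rfloor\le\frac{\sqrt{n_0}}2,\qquad r=\lfloor n^*/n_0^d\rfloor .$$
Arrange copies of the gadget in $d$ tiers. The first tier is a single copy. Every leaf of a copy in tier $i<d$ is the root of a copy in tier $i+1$. Every leaf of tier $d$ receives $r$ new children. The resulting tree has $n=rn_0^d\in[n^*/2,n^*]$ leaves, and its consumers are those of the copies.

Sample $Y$ from the top down. Each copy *selects* a set of its own leaves, using fresh randomness. The selection is distributed as $X_0$ if the root of the copy was selected by the copy above, and as $Y_0$ otherwise. The top copy uses $Y_0$. Finally, each selected leaf of tier $d$ puts one uniformly random child into $Y$.

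*Loads.* By induction from the bottom, the load of $Y$ at a leaf of a copy is $1$ if that leaf is selected and $0$ otherwise. The loads within a copy therefore equal the loads of its selection in the small gadget. They lie in $[0,k+1]$, and the load at the top root is $0$. So we have a $(k+1)$-gadget, and $Y$ determines all the selections. Also $|Y|\le n_0^d\le(n^*)^{1/3}\le\sqrt n$.

*Ambiguity.* Call $(Y,f)$ *clean* if the path from the root to $f$ contains no selected leaf of any copy. For every $Y$, the number of clean choices of $f$ is exactly
$$(n_0-s_0)^d\,r\ \ge\ (1-d/\sqrt{n_0})\,n\ \ge\ n/2 .$$
Thus the pair is clean with probability at least $1/2$, independently of $Y$.

Conditioned on a clean pair, $f$ is obtained by descending from the root. In each tier $i$ we choose a uniform unselected leaf $f_i$ of the current copy, and at the end we choose a uniform child. Let $X_i$ be the selection of that copy together with $f_i$. Each pair $(X_i,f_i)$ is distributed as $(X_0,f_0)$.

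The same conditional law of $(X,f)$ can be generated in the opposite order. First sample $X$ by the rule for $Y$, except that the top copy uses $X_0$. Then descend from the root, choosing $f_i$ according to $\pi_0(\cdot\mid X_i)$, where $X_i$ is now the selection of the current copy. Finish at the chosen child of $f_d$. In both descriptions, each copy on the path draws a fresh pair distributed as $(X_0,f_0)$, the last child is uniform, and everything off the path follows the same rule.

Since $(X,f)$ determines whether the pair is clean, every clean pair satisfies
$$\pi(f\mid X)\le\Pr[f\mid X,\text{ clean}]=\prod_{i=1}^d\pi_0(f_i\mid X_i).$$
Given a clean pair, the expected number of factors that are at most $2^{-t_0}$ is at least $\gamma_kd$. This number never exceeds $d$, so it is at least $\gamma_kd/2$ with probability at least $\gamma_k/2$. Hence $Y$ is $(\gamma_kdt_0/2,\ \gamma_k/4)$-ambiguous. Finally,
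$$dt_0=\Omega\big(\log n/\log^{(k)}n_0\big)=\Omega\big(\log n/\log^{(k+1)}n\big).\qquad∎$$

**Lemma 5.12.** For every $k\ge2$, deciding $\mathrm{Supply}_{k+1}$ on trees needs $\Omega(m\log m/\log^{(k)}m)$ FN queries.

*Proof.* Take the $k$-gadget of Lemma 5.11 with $n^*=\lfloor m/2\rfloor$, and add a new consumer above its root. Direct all edges upwards and make every leaf a source. The tree has at most $2n\le m$ edges. Identify each leaf with its edge, and let $N$ be the set of these edges.

With $Y$ there is one source too few. With $X$, send along the edge above each node a flow equal to the load of $X$ at that node. These values lie in $[0,k+1]$, and every consumer, including the new one, absorbs one unit. Apply Lemma 5.9. ∎

## 6 One-sided error oracle: False Positives

With false positives, no realized edge is ever certain. Finding a spanning tree already takes $\Omega(m\log m)$ queries on a path with doubled edges [FGP+23]. For decision, however, the trichotomy carries over.

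**Theorem 6.1.** In the FP regime, all upper bounds of Theorem 5.1 hold for the decision version of every MSO problem. Each of its lower bounds holds for the decision version of some MSO problem.

*Proof.* For an MSO problem $\varphi$, let $\varphi^*$ be the problem whose solutions are the edge sets that meet every solution of $\varphi$. This is again an MSO problem. For every $Z\subseteq E$, exactly one of the following holds: $Z$ contains a solution of $\varphi$, or $E\setminus Z$ contains a solution of $\varphi^*$.

Negating the answers turns an FP oracle for $H$ into an FN oracle for $E\setminus H$, and conversely. So deciding $\varphi$ with FP queries is equivalent to deciding $\varphi^*$ with FN queries, which gives the upper bounds. Likewise, deciding $\varphi^*$ with FP queries is equivalent to deciding $\varphi$ with FN queries. Taking $\varphi=\mathrm{Supply}_c$ gives the lower bounds. ∎

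## A Proofs from Section 5

*Proof of Lemma 5.6.* By [RS91], $G$ has a branch decomposition of width at most $\tau+1$. This is a tree of maximum degree three whose leaves are the elements of $E$, such that the leaves on either side of any tree edge form a set with at most $\tau+1$ boundary vertices.

Call a subtree a *region* if at most three tree edges leave it. Its *size* is the number of elements of $E$ that it contains. These elements form a set with at most $3(\tau+1)$ boundary vertices.

A region of size $n\ge2$ has an edge whose removal leaves two subtrees of size at most $2n/3$. The two subtrees have at most five leaving edges in total, counting the removed edge for both. So either both are regions, or one is a region and the other has four leaving edges. In the second case, the degree bound gives an edge of that subtree separating its four leaving edges two and two, and we remove it as well. Thus every region of size $n\ge2$ splits into at most three regions of size at most $2n/3$.

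Apply this recursively to the whole tree, discarding regions of size zero. Let $\mathcal P_j$ consist of the edge sets of the maximal regions of size at most $b^j$ in the recursion.

To count pieces, fix a region of size $n>\sigma\ge1$. The regions within it whose sizes lie in $(\sigma(3/2)^i,\sigma(3/2)^{i+1}]$ are pairwise disjoint. So at most $\sum_{i\ge0}(2/3)^in/\sigma=3n/\sigma$ of its regions have size above $\sigma$. Each splits into at most three, so there are at most $9n/\sigma$ maximal regions of size at most $\sigma$. Taking $\sigma=b^j$ gives both counting bounds. ∎

*Proof of Lemma 5.9.* Let $q=\lfloor t/\log(1/p)\rfloor\ge1$, so that $2^{-t}\le p^q$. Call $e\in X$ *light* if $\pi(e\mid X)\le2^{-t}$. By taking the majority of a number of runs that depends only on $\gamma$, assume that the algorithm has error at most $\delta=\gamma^2/32$. Let $Q$ be its cost.

First run it on $(E\setminus N)\cup Y$. Let $\mathcal E$ be the event that $f$ is light, $f$ is queried at most $q$ times, and the algorithm rejects. Given $Y$, the edge $f$ is independent of the run and uniform among at least $|N|/2$ edges. Markov's inequality gives
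$$\Pr[\mathcal E]\ge\gamma-\frac{2Q}{q|N|}-\delta .$$

Next run it on $(E\setminus N)\cup X$, with all answers drawn in advance. For $e\in X$, let $I_e$ indicate that the first $q$ answers for $e$ are "No". Given $X$, these indicators are independent with mean $p^q$. Conditioned on $(X,f)$ and on $I_f=1$, the second run is distributed as the first until $f$ is queried for the $(q+1)$-st time. Therefore
$$\Pr[\mathcal E]\le\mathbb E\big[p^{-q}I_f\,\mathbf 1_{f\text{ light}}\,\mathbf 1_{\text{reject}}\big]=\mathbb E\big[W\,\mathbf 1_{\text{reject}}\big],\qquad W=\sum_{e\text{ light}}\pi(e\mid X)\,p^{-q}I_e .$$
The expectations refer to the second run. The equality holds because, given $X$, this run and its answers are independent of $f$.

By independence of the indicators,
$$\mathbb E[W^2\mid X]\le1+\sum_{e\text{ light}}\pi(e\mid X)^2p^{-q}\le2.$$
Rejection is an error in the second run, so Cauchy–Schwarz gives $\Pr[\mathcal E]\le\sqrt{2\delta}=\gamma/4$. Combining the two bounds on $\Pr[\mathcal E]$, we get $Q\ge\gamma q|N|/4=\Omega(|N|\,t)$. ∎
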